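# The Query Complexity of Covert Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner searches for an $\epsilon$-critical point of a smooth non-convex function with a noisy gradient oracle, while an eavesdropper reads every query. The learner is *covert* if no eavesdropper can locate its estimate to within distance $\delta$ with probability above $1/L$. Running decoy trajectories in parallel multiplies the cost of learning by $L$. We prove that, for small $\epsilon$, the optimal number of queries is

$$\Theta\!\left((\Delta+L\Lambda\delta^2)\,\frac{\Lambda(\sigma^2+\epsilon^2)}{\epsilon^4}\right),$$

where $\Delta$ is the initial suboptimality, $\Lambda$ the smoothness and $\sigma^2$ the noise variance. The price of covertness is therefore additive, and it changes the cost by only a constant factor whenever $L\le\Delta/(\Lambda\delta^2)$. The upper bound holds in every dimension, against every eavesdropper, and for every prior under which critical points are hard to guess in advance. The learner first makes its endpoint unpredictable by testing every shortcut that the prior suggests. It then hides its run in a particle system whose weights are exact posterior probabilities. The same method, at a dimension-dependent additive cost, prevents the eavesdropper from matching the learner's loss.

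## 1 Introduction

### 1.1 Main Results

A learner sends queries $q_1,q_2,\dots\in\mathbb R^d$ to an oracle and receives noisy gradients of a non-convex function $f$. It eventually stops with an estimate $\hat x$ satisfying $\|\nabla f(\hat x)\|\le\epsilon$. An eavesdropper sees the queries, knows the learner's algorithm, and wants to recover $\hat x$ or $\arg\min f$. How many extra queries does it take to defeat every such eavesdropper?

Write

$$U=\Lambda(\sigma^2+\epsilon^2)/\epsilon^4 .$$

Up to a constant, $U$ is the number of queries that stochastic gradient descent (SGD) spends per unit decrease of $f$. The answer is

$$\underbrace{\Delta\,U}_{\text{learning}}\;+\;\underbrace{L\,\Lambda\delta^2\,U}_{\text{obfuscation}}. \tag{1}$$

Within distance $\delta$ of a critical point, $f$ varies by $O(\Lambda\delta^2)$. So (1) says that only the last $\Lambda\delta^2$ of the descent has to be replicated.

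There are three obstacles to achieving this. Under a general prior, an early query may already reveal the endpoint. The learner does not know in advance which part of its descent is the last. Finally, the queries of a run that has converged look different from those of a run that has not.

**Contributions:**

- Theorem 1 establishes (1) up to absolute constants, with no logarithmic factors and no dependence on the dimension. Table 1 compares it with the known approaches.
- Theorem 2 shows that, under any prior, SGD can be modified so that its endpoint is unpredictable until its last two epochs.
- Theorem 3 makes any $T$-epoch procedure with this property covert using $O(T+L)$ epochs. It does not use any structure specific to optimization.
- The same learner hides $\arg\min f$ (Theorem 4). A variant keeps the eavesdropper's loss a prescribed margin above the learner's (Theorem 5).

| Learner | Eavesdropper | Queries |
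|---|---|---|
| SGD (Ghadimi & Lan, 2013) | none | $O(\Delta U)$ |
| Two trajectories (Jain & Krishnamurthy, 2023; 2024) | proportional sampling | $O(\Delta U)$ |
| $O(L)$ complete trajectories | arbitrary | $O(L\Delta U)$ |
| This paper | arbitrary | $\Theta((\Delta+L\Lambda\delta^2)U)$ |

*Table 1: Query complexity for smooth non-convex functions.*

### 1.2 Motivation and Related Works

In federated learning the server broadcasts its model in every round, so any client can record the training trajectory. Jain & Krishnamurthy (2023; 2024) formulated covert non-convex optimization for this setting. They alternate between one true and one obfuscating SGD, and derive threshold policies for the switching. Their eavesdropper is assumed to have equal priors on the two trajectories and to favour the one queried more heavily. Guarantees against a general eavesdropper, and the optimal number of queries, are left open.

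**Learner-private optimization:** The $(\delta,L)$ criterion comes from private sequential learning (Tsitsiklis et al., 2021; Xu, 2018). The closest result to (1) is due to Xu et al. (2021a). For binary search with a uniform prior they obtain about $\log\frac1{L\delta}+L\log\frac\delta\epsilon$ queries, by searching openly and replicating only the final phase. Xu et al. (2021b) treat one-dimensional convex functions under a Dirichlet process prior, and leave non-separable multidimensional functions open. Tang et al. (2020) study stochastic convex optimization against a restricted class of adversaries.

In these Bayesian results, the specific prior tells the learner when the final phase begins, and the overhead is a factor of order $L$ as $\epsilon\to0$. Here the prior is arbitrary and the final phase begins at an unknown time. Tsitsiklis & Xu (2018) and Erturk & Xu (2020) hide a destination by continuing past it, but their agent knows the destination from the start.

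**Origins of the tools:** Embedding one real trajectory among simulated ones is the idea of conditional sequential Monte Carlo (Andrieu et al., 2010). Our merging step is pivotal sampling (Deville & Tillé, 1998). Our padding is a one-sided form of the geometric mechanism (Ghosh et al., 2009). The descent estimate for normalized SGD is standard (Cutkosky & Mehta, 2020).

The lower bound adapts the chain functions of Carmon et al. (2020) and the noise of Arjevani et al. (2023), who proved that $\Delta U$ is optimal without an eavesdropper. We confine the hard instance to a small ball and apply proportional sampling, following Xu (2018) and Tang et al. (2020).

### 1.3 Organization

Section 2 gives the model and the main theorem. Section 3 constructs the learner. Section 4 states the upper and lower bounds. Proofs are in the Appendix.

**Limitations:** The results concern queries, and the posterior computations need not be efficient. The learner must know the prior, including any data the eavesdropper holds. The accuracy $\epsilon$ must be polynomially small in the other parameters. The oracle is memoryless, so scheduling over Markovian oracle states is not addressed. We prove optimality for hiding the location of the estimate, but not for the dimension factor in Theorem 5.

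## 2 Covert Optimization with a Stochastic Gradient Oracle

An *instance* consists of a function and an oracle satisfying the following assumptions.

(**A1**) The function $f:\mathbb R^d\to\mathbb R$ has a $\Lambda$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

(**A2**) Given the instance and the past, the response to a query $q$ has a law depending only on $q$ and the instance. Its mean is $\nabla f(q)$, and its mean squared error is at most $\sigma^2$.

(**A3**) The instance is drawn from a prior $\pi$ known to the learner.

All spaces are standard Borel, conditional laws are regular versions, and null sets are ignored. The learner may randomize. It stops after a random number $N$ of queries and privately outputs $\hat x$. A point $x$ is *$\epsilon$-critical* if $\|\nabla f(x)\|\le\epsilon$.

(**E1**) The eavesdropper knows $\pi$ and the learner's algorithm. Its estimate $\hat z$ is an arbitrary randomized function of $(q_1,\dots,q_N)$.

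**Definition 1 (Covert learner).** Let $L\ge2$ be an integer. A learner is *covert* for $\pi$ if $\hat x$ is $\epsilon$-critical with probability at least $0.9$, and $\mathbb P(\|\hat z-\hat x\|\le\delta)\le1/L$ for every eavesdropper.

No learner is covert if the prior already reveals the answer, so some condition on $\pi$ is needed.

**Definition 2 (Dispersed prior).** A prior is *dispersed* if each fixed ball of radius $2\delta$ contains an $\epsilon$-critical point with probability at most $1/(8L^2)$.

Let $N^*$ be the supremum, over dimensions and dispersed priors, of the infimum of $\mathbb EN$ over covert learners. Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 1 (Required number of queries).** *Suppose*

$$\Lambda\delta^2\le\Delta\qquad\text{and}\qquad \epsilon\le\Lambda\delta\left(\frac{L\Delta}{\Lambda\delta^2}\right)^{-C}. \tag{2}$$

*Then $N^*=\Theta\big((\Delta+L\Lambda\delta^2)U\big)$ for every $\sigma\ge0$.*

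## 3 Controlling the Stochastic Gradient Descent using a Particle System

### 3.1 Staged Procedures

A *staged procedure* runs for $\tau\le T$ epochs, each using at most $V$ queries. Its *history* $v$ after $|v|$ epochs lists its queries, responses and random choices. A history is either *running* or *halted*.

For running $v$, let $P_v$ be the law of the next history when the instance is drawn from the posterior $\pi(\cdot\mid v)$. Let $h(v)$ be the $P_v$-probability of halting.

A *secret* is a set $\Theta\subseteq\mathbb R^d$, possibly empty, determined by the instance and the final history.

**Definition 3 (Unpredictable secret).** A secret is *$\kappa$-unpredictable* if, for every running $v$ with $|v|\ge1$ and every $z$,

$$\mathbb P\big(z\in\Theta,\ \tau\ge|v|+2\ \big|\ v\big)\le\kappa .$$

### 3.2 Screened Stochastic Gradient Descent

Suppose that the history predicts the endpoint long before it is reached. Then it predicts a point at which $f$ is much lower, and the learner can test that point and jump there. Only a bounded number of such tests can succeed, so the predictions run out.

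To keep the tests in a bounded region, we use the potential

$$F(x)=f(x)+\epsilon\|x\|/64 .$$

Given $D>0$ and $\kappa\in(0,1/2]$, set

$$T=\Big\lceil\frac\Delta D\Big\rceil,\quad s=\frac{\epsilon}{32\Lambda},\quad n=\Big\lceil\frac{512\Lambda D}{\epsilon^2}\Big\rceil,\quad b=1+\Big\lceil\frac{128^2\sigma^2}{\epsilon^2}\Big\rceil,\quad \rho=\frac{64\Delta}\epsilon,\quad J=\Big\lceil\frac{32T}{\kappa^2}\Big\rceil .$$

**Algorithm 1: Screened SGD.** Start from $x=0$. Each epoch has three steps.

1. *Descend.* Set $x_0=x$ and $x_{i+1}=x_i-s\,g_i/\|g_i\|$ for $i<n$, where $g_i$ averages $b$ responses at $x_i$ and $0/0=0$.
2. *Check.* Pick $J$ of the points $x_0,\dots,x_{n-1}$ uniformly and independently. Average $bJ^2$ responses at each. If an average has norm at most $3\epsilon/4$, halt and output that point.
3. *Screen.* Set $x=x_n$. While some $z$ with $\|z\|\le\rho$ satisfies
$$\mathbb P\big(F(z)<F(x)-D/2\ \big|\ \text{history so far}\big)>\kappa, \tag{3}$$
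estimate $F(z)-F(x)$, and replace $x$ by $z$ if the estimate is at most $-D/4$.

The procedure gives up, and halts with output $0$, after its $J$-th comparison overall or if epoch $T$ reaches Step 3.

The comparisons use only gradient queries (Appendix A.1). The probability in (3) is lower semicontinuous in $z$, so $z$ can be chosen from a countable dense set.

**Theorem 2 (Screening makes the endpoint unpredictable).** *Suppose $\Lambda D/\epsilon^2\ge(T/\kappa)^C$. Then Algorithm 1 is a staged procedure with $V=O(DU)$. There is an event $\mathcal A$, determined by the instance and the final history, with the following properties.*

1. *$\mathbb P(\mathcal A)\ge1-\kappa$.*
2. *On $\mathcal A$, the output $\hat x$ is $\epsilon$-critical and $F(\hat x)\le F(0)+2D$.*
3. *Every secret that is empty outside $\mathcal A$ and contained in $\{z:F(z)\le F(\hat x)+D\}$ is $\kappa$-unpredictable.*

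### 3.3 Particle Obfuscation Algorithm

Fix a staged procedure and an integer $K\ge3$. To *play* a simulated epoch, the learner samples it privately, sends its queries to the oracle, and discards the oracle's responses.

**Padding.** The *padded epoch* from $v$ disguises whether the procedure has halted. When $0<h(v)<1$, it consists of three steps.

1. Draw $A$ with $\mathbb P(A=a)=2^{-a-1}$ for $a\ge0$. Play $A$ independent epochs from $P_v(\cdot\mid\text{halted})$.
2. Run the true epoch.
3. If the true epoch halts, play one epoch from $P_v(\cdot\mid\text{running})$.

The resulting *record* $e$ lists some number $j\ge0$ of halted histories, followed by one running history $e^{\rm R}$. If $j\ge1$, call the last halted history $e^{\rm H}$.

Given $j$, these histories are independent, and their laws do not depend on whether the true epoch halted. Hence, given the record, the true outcome is $e^{\rm H}$ with probability

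$$\eta(e)=\frac{h\,2^{-j}}{h\,2^{-j}+(1-h)2^{-j-1}}\,\mathbb 1(j\ge1)\le2h,\qquad h=h(v), \tag{4}$$

and is $e^{\rm R}$ otherwise. When $h(v)\in\{0,1\}$, the padded epoch is just the true epoch, and $\eta=h(v)$. Terms involving an absent history are omitted throughout.

Let $\bar P_v$ be the law of the record. The measure $\nu_e$ that puts mass $\eta(e)$ on $e^{\rm H}$ and $1-\eta(e)$ on $e^{\rm R}$ satisfies

$$\int\nu_e\,\bar P_v(de)=P_v. \tag{5}$$

**Particles.** The learner keeps a list of *items* $(v,w)$, each a history with a weight. The weights sum to one. Running items are *particles* and halted items are *leaves*. A private *pointer* marks the item whose history is real.

A particle that is likely to halt must be light. Its *capacity* is

$$\operatorname{cap}(v)=\min\Big\{1,\frac1{K\,h(v)}\Big\}.$$

For a record, put $\operatorname{cap}(e)=\operatorname{cap}(e^{\rm R})$, or $1$ if $e^{\rm R}$ is absent.

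**Algorithm 2: Particle obfuscation.** Start with $K$ copies of the empty history, each of weight $1/K$, and place the pointer uniformly. In stage $t=0,\dots,T-1$, apply Split to every particle with $|v|=t$, and then apply Merge. Delete items of weight zero. At the end, return the output of the leaf under the pointer.

*Split$(v,w)$.* While the particle has remaining weight $\bar w>0$, perform the following *draw*.

1. Define
$$m(e)=\min\{\bar w,\operatorname{cap}(e)\},\quad Z=\int\frac{\bar P_v(de)}{m(e)},\quad Q(de)=\frac{\bar P_v(de)}{Z\,m(e)},\quad\alpha=\frac1{Z\bar w}.$$
Note that $\alpha\bar P_v=(m/\bar w)\,Q\le Q$.
2. If the pointer is on another item, play a record drawn from $Q$.
3. If the pointer is on this particle, then with probability $\alpha$ run the padded epoch and move the pointer to its true outcome. With the remaining probability, play a record drawn from $(Q-\alpha\bar P_v)/(1-\alpha)$.
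4. For the resulting record $e$, create the leaf $(e^{\rm H},m\eta)$ and the particle $(e^{\rm R},m(1-\eta))$. Reduce $\bar w$ by $m=m(e)$.

*Merge.* While two particles are both strictly below capacity, perform the following *move*.

1. Consider transferring weight from one to the other until the donor is empty or the recipient is at capacity. The two directions give two outcomes.
2. Assign these outcomes the *nominal* probabilities that preserve both expected weights.
3. If the pointer is on one of the two particles, multiply each nominal probability by the ratio of that particle's new weight to its old weight. Sample the outcome.

Split ends within $K$ draws, since every draw but the last removes weight at least $1/K$. Merge ends because every move reduces the number of particles below capacity. No particle ever exceeds its capacity.

### 3.4 Structural Results

Let $\mathcal G$ contain all records and all outcomes of moves so far, including the real or simulated responses inside the records. The eavesdropper's observations are a function of $\mathcal G$. The next lemma computes the posterior exactly, so no assumption of equal priors on trajectories is needed.

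**Lemma 1 (Weights are posterior probabilities).** *After every draw or move,*

$$\mathbb P(\text{pointer on item }i,\ \text{instance}\in d\omega\mid\mathcal G)=w_i\,\pi(d\omega\mid v_i).$$

*Given $\mathcal G$, the next draw has law $Q$, and the next move has its nominal law.*

**Theorem 3 (Obfuscation at additive cost).** *Algorithm 2 preserves the joint law of the instance and the final real history, and*

$$\mathbb EN\le12\,(T+K)\,V .$$

*Let $\Theta$ be a $\kappa$-unpredictable secret and let $p=\sup_z\mathbb P(z\in\Theta)$. The following bounds hold for every eavesdropper.*

*(a) If $\Theta$ is always either empty or a closed ball of radius $2\delta$ with centre $\theta$, then*

$$\mathbb P\big(\Theta\ne\emptyset,\ \|\hat z-\theta\|\le\delta\big)\le\frac2K+\sqrt{2p+6T\kappa}.$$

*(b) If $\Theta$ is always contained in a fixed finite set $\mathcal Z$, and $\kappa\le1/(4K)$, then*

$$\mathbb P(\hat z\in\Theta)\le\frac{16\ln|\mathcal Z|}K+48p+32T\kappa .$$

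## 4 The Price of Covertness

The two upper bounds hold for every prior. They compare the eavesdropper with a guess made before any query is seen.

**Theorem 4 (Hiding the estimate and the minimizer).** *Assume (2). For every prior there is a learner with*

$$\mathbb EN\le C(\Delta+L\Lambda\delta^2)U$$

*whose output is $\epsilon$-critical with probability at least $1-1/(400L^2)$. For $\theta=\hat x$ and every eavesdropper,*

$$\mathbb P(\|\hat z-\theta\|\le\delta)\le\frac1{2L}+\sqrt{2p_\theta},\qquad p_\theta=\sup_z\mathbb P\big(\theta\text{ is }\epsilon\text{-critical},\ \|\theta-z\|\le2\delta\big).$$

*If each $f$ has a designated global minimizer $x^*$ with $\|x^*\|\le\Lambda\delta^2/\epsilon$, the same learner satisfies this bound for $\theta=x^*$.*

An eavesdropper may be content with any model that performs nearly as well as $\hat x$, wherever it lies. The next theorem covers that goal.

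**Theorem 5 (Keeping a margin in the loss).** *Let $0<\mu\le\Delta$, $R>0$ and $H=d\ln(3+10R\sqrt{\Lambda\Delta}/\mu)$. Suppose*

$$\epsilon\le\min\big\{\mu/R,\ \sqrt{\Lambda\mu}\,(LH\Delta/\mu)^{-C}\big\}.$$

*For every prior there is a learner with $\mathbb EN\le C(\Delta+LH\mu)U$ whose output is $\epsilon$-critical with probability at least $0.99$. Every eavesdropper with $\|\hat z\|\le R$ satisfies*

$$\mathbb P\big(f(\hat z)\le f(\hat x)+\mu\big)\le\frac1L+48\sup_{\|z\|\le R}\mathbb P\big(f(z)\le f(\hat x)+2\mu\big).$$

**Theorem 6 (Lower bound).** *Suppose $\Lambda\delta^2\le\Delta$ and $\epsilon\le c\Lambda\delta$. In sufficiently high dimension there is a dispersed prior for which every covert learner has*

$$\mathbb EN\ge c(\Delta+L\Lambda\delta^2)U .$$

*This holds even if the eavesdropper only returns a uniformly chosen query. It also holds if the learner must hide $x^*$ instead of $\hat x$.*

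For a dispersed prior, $\sqrt{2p_{\hat x}}\le1/(2L)$. Theorem 1 therefore follows from Theorems 4 and 6.

## 5 Conclusion

Covert non-convex optimization costs one descent through the gap $\Delta$, plus $L$ descents through the last $\Lambda\delta^2$ of it. Screening turns early information about the endpoint into progress for the learner. The particle system then places the decoys where the run is likely to end. Future work could seek efficient implementations for structured priors, decide whether the factor $H$ in Theorem 5 is necessary, and combine this construction with scheduling over a Markovian oracle.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

**Comparisons and cost:** To estimate $F(z)-F(x)$, draw independent $t_i$ uniformly from $[(i-1)/k,\,i/k]$ for $i=1,\dots,k$. Query the points $x+t_i(z-x)$, and average the inner products of the responses with $z-x$. Add the known term $\epsilon(\|z\|-\|x\|)/64$. This estimate is unbiased.

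If $\|x\|\le\rho$, then $l=\|z-x\|\le128TD/\epsilon$. The map $t\mapsto\langle\nabla f(x+t(z-x)),z-x\rangle$ is $\Lambda l^2$-Lipschitz. The variance of the estimate is therefore at most

$$\frac{\sigma^2l^2}k+\frac{\Lambda^2l^4}{k^3}\le CD^2\Big(\frac{T^2b}k+\frac{T^4n^2}{k^3}\Big).$$

Take $k=\lceil C'T^2J^2(b+n^{2/3})\rceil$ for a large absolute constant $C'$. By Chebyshev's inequality, the error exceeds $D/8$ with probability at most $J^{-2}$.

An epoch uses at most $nb+bJ^3+Jk$ queries. Since $n\ge(T/\kappa)^C$, this is at most $2nb=O(DU)$, and $n\ge J$.

**Faults:** Put $\xi_i=g_i-\nabla f(x_i)$. Call each of the following events a *fault*.

1. In some epoch, $\sum_{i<n}\|\xi_i\|>n\epsilon/64$.
2. In some epoch, more than half of $x_0,\dots,x_{n-1}$ have gradient norm at most $\epsilon/2$, but Step 2 picks none of them.
3. An average in Step 2 has error greater than $\epsilon/4$.
4. A comparison with $\|x\|\le\rho$ has error greater than $D/8$.

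Each $\|\xi_i\|$ has conditional second moment at most $(\epsilon/128)^2$. Chebyshev's inequality for the centred martingale bounds the probability of the first fault by $1/n$ per epoch. The second has probability at most $2^{-J}$ per epoch. The third has probability at most $J\cdot16\sigma^2/(bJ^2\epsilon^2)\le1/J$ per epoch. The fourth has probability at most $1/J$ overall. Thus

$$\mathbb P(\text{fault})\le4T/J\le\kappa^2/8 .$$

**Descent without faults:** We have

$$\langle\nabla f(x_i),g_i/\|g_i\|\rangle\ge\|g_i\|-\|\xi_i\|\ge\|\nabla f(x_i)\|-2\|\xi_i\| .$$

Let $D'=ns\epsilon/16$, so that $D\le D'\le2D$. By smoothness, for every $j\le n$,

$$\begin{aligned}F(x_j)&\le F(x_0)-s\sum_{i<j}\|\nabla f(x_i)\|+2s\sum_{i<n}\|\xi_i\|+\frac{n\Lambda s^2}2+\frac{ns\epsilon}{64}\\&\le F(x_0)-s\sum_{i<j}\|\nabla f(x_i)\|+D'.\end{aligned}$$

If Step 2 halts, its output is $\epsilon$-critical and $F(\hat x)\le F(x_0)+D'$.

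Otherwise every picked point has gradient norm above $\epsilon/2$, and hence so do at least half of the iterates. Then $s\sum_{i<n}\|\nabla f(x_i)\|\ge4D'$, which gives $F(x_n)\le F(x_0)-3D'$.

Any point with $F(x)\le F(0)$ has $\|x\|\le\rho$. By induction, all comparisons are made from such points, and each jump lowers $F$ by at least $D/8$. Since $F\ge F(0)-\Delta$, there are at most $8T$ jumps, and epoch $T$ cannot reach Step 3.

**The screening terminates:** Let $N_{\rm c}\le J$ be the number of comparisons. Call a comparison a *hit* if $F(z)<F(x)-D/2$. By (3), the expected number of hits is at least $\kappa\,\mathbb EN_{\rm c}$. Without faults, every hit causes a jump. Therefore

$$\kappa\,\mathbb EN_{\rm c}\le8T+J\,\mathbb P(\text{fault})\le12T,$$

and $\mathbb P(N_{\rm c}=J)\le12T/(\kappa J)\le3\kappa/8$.

Let $\mathcal A$ be the event that there is no fault and $N_{\rm c}<J$. Properties 1 and 2 follow.

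**Unpredictability:** Let $v$ be running with $|v|\ge1$, and let $x$ be its current point. On $\mathcal A\cap\{\tau\ge|v|+2\}$, at least one further epoch is completed before the halting epoch. Hence

$$F(\hat x)\le F(x)-3D'+D'\le F(x)-2D .$$

If also $z\in\Theta$, then $F(z)\le F(x)-D\le F(0)$, and so $\|z\|\le\rho$. The history $v$ has left the loop in Step 3, so (3) fails for every $z$ in this ball. This proves Property 3. ∎

### A.2 Proof of Lemma 1

The claim holds initially. Assume that it holds before a draw from $(v,\bar w)$. We compute the joint conditional law of the new pointer, the instance and the record.

- The pointer is on another item $j$ with measure $w_j\,\pi(d\omega\mid v_j)\,Q(de)$.
- The pointer stays on $v$ with measure
$$\bar w\,\pi(d\omega\mid v)\,(Q-\alpha\bar P_v)(de)=(\bar w-m(e))\,\pi(d\omega\mid v)\,Q(de).$$
- The padded epoch is run and produces $e$ with measure $\bar w\alpha\bar P_v(de)=m(e)Q(de)$. Given this, the true outcome has law $\nu_e$. The simulated epochs use independent randomness, so the instance has the posterior law given the true outcome.

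Adding these cases shows that the record has law $Q$. Dividing by $Q(de)$ gives the stated posterior with the new weights.

For a move, consider an outcome with nominal probability $\beta$ and new weights $w_i'$. This outcome occurs with the pointer on item $i$ with measure

$$w_i\,\pi(d\omega\mid v_i)\cdot\beta\,w_i'/w_i=\beta\,w_i'\,\pi(d\omega\mid v_i).$$

The same conclusion follows. ∎

### A.3 Proof of Theorem 3

The history under the pointer advances only through true epochs, each using fresh responses. By (A2), it is a run of the original procedure.

**A weighting identity:** For a draw and any function $\psi\ge0$ of the record,

$$\mathbb E_Q[m\psi]=Z^{-1}\,\mathbb E_{\bar P_v}\psi=\mathbb E_Q[m]\;\mathbb E_{\bar P_v}\psi .$$

The masses $m$ of the remaining draws in a call to Split sum to $\bar w$. So, by Lemma 1, at any point in the call,

$$\mathbb E\Big[\sum_{\text{remaining draws}}m(e)\psi(e)\ \Big|\ \mathcal G\Big]=\bar w\;\mathbb E_{\bar P_v}\psi. \tag{6}$$

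Moves preserve expected weights. Let $v_t$ be the original procedure's history after $t$ epochs. By (5), (6) and induction, the particles at the start of stage $t$ satisfy

$$\mathbb E\sum w\,\varphi(v)=\mathbb E\big[\varphi(v_t)\,\mathbb 1(\tau>t)\big]\qquad\text{for all }\varphi\ge0. \tag{7}$$

**Cost:** We use $1/\operatorname{cap}(v)\le1+Kh(v)$. After Merge, at most one particle is below capacity. The number of particles at stage $t\ge1$ is thus at most $1+\sum w/\operatorname{cap}(v)$. By (7), its expectation is at most $2+K\,\mathbb P(\tau=t+1)$.

In a call to Split, every draw but the last has $m=\operatorname{cap}(e)$. The number of draws is therefore at most $1+\sum m\,(1+Kh(e^{\rm R}))$.

Put $\bar h=\mathbb E_{\bar P_v}h(e^{\rm R})$. Then

$$\bar h\le h(v)+(1-h(v))\bar h=\mathbb P(\tau\le|v|+2\mid v).$$

By (6) and (7), the expected total number of draws is at most

$$K+\sum_{t=0}^{T-1}\Big(3+K\,\mathbb P(\tau=t+1)+K\,\mathbb P(t+1\le\tau\le t+2)\Big)\le3T+4K .$$

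Under $\bar P_v$, the number of epochs in a record has mean at most $3$ and is independent of $e^{\rm R}$. The density of $Q$ with respect to $\bar P_v$ depends only on $e^{\rm R}$, so this mean is the same under $Q$. Hence $\mathbb EN\le3(3T+4K)V$.

**Families:** Call the set of leaves created in one call to Split a *family*. By (4), a family created from $(v,w)$ has total weight at most

$$2h(v)\,w\le2/K. \tag{8}$$

**Proof of (a):** To *complete* a history, draw the instance from its posterior and run the procedure to the end. Let $\Gamma(v,v')$ be the probability that independent completions of $v$ and $v'$ have nonempty secrets with centres at distance at most $2\delta$. Extend $\Gamma$ bilinearly to measures on histories. For running $v$, we have $\Gamma(v,\cdot)=\Gamma(P_v,\cdot)$.

Define

$$\Psi=\sum w_iw_j\,\Gamma(v_i,v_j),$$

where the sum is over ordered pairs of distinct items that are not leaves of the same family. We evaluate $\Psi$ between calls to Split and between moves. Initially $\Psi\le p$.

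A move preserves each expected weight and the sum of the two weights involved. It therefore cannot increase the expected product of those two weights, and it cannot increase $\mathbb E\Psi$.

Now consider Split$(v,w)$. By (5) and (6), the pairs that involve an item from outside the call have the same expected total as before. It remains to bound the pairs of items that are both created in the call.

Let $\Gamma^\circ$ equal $\Gamma$ when at least one argument is running, and zero otherwise. Put $\Gamma_v=\Gamma^\circ(P_v,P_v)$.

- For items from different draws, apply (6) first to the later draw and then to the earlier one. Their expected contribution is at most $2w^2\Gamma_v$.
- The leaf and the particle from a single draw contribute at most $2wm\,\eta(1-\eta)\,\Gamma(e^{\rm H},e^{\rm R})$. Given the length of the record, which determines $\eta$, these two histories are independent with laws $P_v(\cdot\mid\text{halted})$ and $P_v(\cdot\mid\text{running})$. By concavity, $\mathbb E_{\bar P_v}[\eta(1-\eta)]\le h(v)(1-h(v))$. So, by (6), the expected total over all draws is at most $w^2\Gamma_v$.

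The call thus increases $\mathbb E\Psi$ by at most $3w^2\Gamma_v$.

If $|v|\ge1$, condition on one completion and apply Definition 3 to the other. This gives $\Gamma_v\le2\kappa$. Since $\sum w^2\le1$ in each stage, these calls add at most $6T\kappa$ in total. In stage $0$ we have $\Gamma_v\le p$, so those calls add at most $3p/K\le p$. At the end,

$$\mathbb E\Psi\le2p+6T\kappa .$$

Condition on the final $\mathcal G$ and fix a guess $z$. By Lemma 1, its success probability is $S=\sum_{\mathcal F}S_{\mathcal F}$, where for each family $\mathcal F$,

$$S_{\mathcal F}=\sum_{(v,w)\in\mathcal F}w\;\mathbb P\big(\Theta\ne\emptyset,\ \|\theta-z\|\le\delta\mid v\big).$$

Two centres within $\delta$ of $z$ are within $2\delta$ of each other. Together with (8), this gives $S^2\le(2/K)S+\Psi$. Hence $S\le2/K+\sqrt\Psi$ for every $z$. Jensen's inequality proves (a).

**Proof of (b):** We may assume $p\le1/4$, since the bound is trivial otherwise. Fix $z\in\mathcal Z$. For halted $v$, let $a_0(v)=\mathbb P(z\in\Theta\mid v)$. For running $v$ and $j=1,2$, let

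$$a_j(v)=\mathbb P\big(z\in\Theta,\ \tau=|v|+j\mid v\big).$$

Now put $S_{\mathcal F}=\sum_{(v,w)\in\mathcal F}w\,a_0(v)$, and define

$$\Phi=\prod_{\text{families}}\Big(1+\frac{KS_{\mathcal F}}8\Big)\prod_{\text{particles}}\big(1+Kw\,a_1(v)\big).$$

Initially $\Phi\le e^{Kp}$. The product is multi-affine in the particle weights, with nonnegative coefficients. So, as in (a), a move cannot increase its expectation.

In any draw, $Km\,a_1(e^{\rm R})\le K\operatorname{cap}(e^{\rm R})\,h(e^{\rm R})\le1$. Hence Split$(v,w)$ replaces the factor $1+Kw\,a_1(v)$ by at most

$$\prod_{\text{draws}}\Big(1+\frac{Km\eta\,a_0(e^{\rm H})}8\Big)\Big(1+Km(1-\eta)a_1(e^{\rm R})\Big)\le\prod_{\text{draws}}\big(1+Km\,\psi(e)\big),$$

where $\psi=\eta\,a_0(e^{\rm H})/4+(1-\eta)\,a_1(e^{\rm R})$. By (5),

$$y:=Kw\,\mathbb E_{\bar P_v}\psi=Kw\big(a_1(v)/4+a_2(v)\big).$$

We have $Kw\,a_1(v)\le1$. Also, $Kw\,a_2(v)$ is at most $p$ in stage $0$ and at most $K\kappa$ afterwards. Thus $y\le1/2$.

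Expand the last product. Applying (6) repeatedly, starting from the latest draw, shows that the terms of degree $j$ have total expectation at most $y^j$. The expected product is therefore at most

$$\frac1{1-y}\le1+2y\le\big(1+Kw\,a_1(v)\big)\,e^{2Kw\,a_2(v)} .$$

It follows that $\Phi\exp(-2K\sum w\,a_2(v))$ is a supermartingale, where the sum is over completed calls. This sum never exceeds $p+T\kappa$. So at the end, $\mathbb E\Phi\le e^{3Kp+2KT\kappa}$.

By Lemma 1, $S(z)=\sum_{\mathcal F}S_{\mathcal F}$ equals $\mathbb P(z\in\Theta\mid\mathcal G)$. By (8) and the inequality $1+u\ge e^{u/2}$ on $[0,1]$, we have $\Phi\ge e^{KS(z)/16}$. Consequently,

$$\mathbb E\max_{z\in\mathcal Z}S(z)\le\frac{16}K\ln\sum_{z\in\mathcal Z}\mathbb Ee^{KS(z)/16}\le\frac{16\ln|\mathcal Z|}K+48p+32T\kappa .\qquad∎$$

### A.4 Proof of Theorem 4

Apply Algorithm 2 to Algorithm 1 with

$$D=4\Lambda\delta^2,\qquad K=8L,\qquad\kappa=\frac1{400TL^2}.$$

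Condition (2) implies the hypothesis of Theorem 2, and also $\epsilon\le\Lambda\delta/3$. The accuracy and the query bound follow from Theorems 2 and 3.

On $\mathcal A$, let $\Theta$ be the closed ball of radius $2\delta$ around $\theta$. Outside $\mathcal A$, let it be empty. On $\mathcal A$ the point $\theta$ is $\epsilon$-critical, so every $z\in\Theta$ satisfies

$$F(z)\le F(\theta)+2\epsilon\delta+2\Lambda\delta^2+\epsilon\delta/32\le F(\theta)+3\Lambda\delta^2 .$$

For the global minimizer,

$$F(x^*)\le f(\hat x)+\epsilon\|x^*\|/64\le F(\hat x)+\Lambda\delta^2 .$$

For either choice of $\theta$, we get $F(z)\le F(\hat x)+D$. So $\Theta$ is $\kappa$-unpredictable, and $p\le p_\theta$. By Theorem 3(a), the eavesdropper succeeds with probability at most

$$\kappa+\frac1{4L}+\sqrt{6T\kappa}+\sqrt{2p_\theta}\le\frac1{2L}+\sqrt{2p_\theta}.\qquad∎$$

### A.5 Proof of Theorem 5

Take $D=3\mu$, $K=\lceil32LH\rceil$ and $\kappa=1/(4TK)$. Theorems 2 and 3 give the accuracy and the query bound.

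Let $\mathcal Z$ be a net of the ball of radius $R$, contained in that ball, with mesh $\mu/(5\sqrt{\Lambda\Delta})$. The usual volume bound allows $\ln|\mathcal Z|\le H$. On $\mathcal A$, put

$$\Theta=\{z\in\mathcal Z:f(z)\le f(\hat x)+2\mu\},$$

and let $\Theta$ be empty otherwise. Since $\epsilon R\le\mu$, each $z\in\Theta$ has $F(z)\le F(\hat x)+D$. So $\Theta$ is $\kappa$-unpredictable.

Suppose that $\mathcal A$ holds and $f(\hat z)\le f(\hat x)+\mu$. Then $f(\hat z)-\inf f\le\Delta+2D+\mu\le8\Delta$. Smoothness gives

$$\|\nabla f(\hat z)\|^2\le2\Lambda\big(f(\hat z)-\inf f\big)\le16\Lambda\Delta .$$

Rounding $\hat z$ to the net therefore increases $f$ by at most $4\mu/5+\mu^2/(50\Delta)\le\mu$. The rounded point lies in $\Theta$. By Theorem 3(b), the eavesdropper succeeds with probability at most

$$\kappa+16H/K+48p+32T\kappa\le1/L+48p .$$

Finally, $p$ is at most the supremum in the statement. ∎

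### A.6 Proof of Theorem 6

**A chain confined to a ball:** Fix a smooth nondecreasing function $A$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $B(t)=8+4\arctan t$. Then $0<B<15$, $B'>0$, and $B'\ge2$ on $[-1,1]$.

Draw distinct indices $I_1,\dots,I_M$ uniformly from $\{1,\dots,d\}$. Write $y_j=x_{I_j}$ and $y_0=1$, and define

$$G(x)=-\sum_{j=1}^MA(y_{j-1})B(y_j),\qquad g(x)=\frac{\|x\|^2}2+\chi\Big(\frac{\|x\|}{R_0}\Big)G(x).$$

We have $|G|\le15M$ and $\|\nabla G\|\le C\sqrt M$. In the variables $y_j$, the Hessian of $G$ is tridiagonal with bounded entries.

It follows that, for any $R_0\ge\sqrt M$, the second term of $g$ has gradient norm at most $C_1\sqrt M$, and $\nabla g$ is $\ell$-Lipschitz. Here $C_1$ and $\ell\ge100$ are absolute constants. Set $R_0=(C_1+1)\sqrt M$.

If $\|x\|\ge R_0$, then $\|\nabla g(x)\|\ge1$. If $\|x\|<R_0$ and $j$ is the first index with $y_j<1$, then

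$$\partial g/\partial y_j\le y_j-B'(y_j)\le-1 .$$

Therefore

$$\|\nabla g(x)\|<1\quad\Longrightarrow\quad\|x\|<R_0\ \text{ and }\ y_1,\dots,y_M\ge1. \tag{9}$$

**The oracle:** Let $g_j$ be $g$ with $y_{j+1},\dots,y_M$ replaced by zero inside $G$. Let $j(x)$ be the largest $j\ge0$ with $y_j>1/4$.

If $j=j(x)<M$, then in a neighbourhood of $x$,

$$g=g_{j+1},\qquad g-g_j=-\chi\,A(y_j)\big(B(y_{j+1})-B(0)\big).$$

Also $g_M=g$. So $\|\nabla g(x)-\nabla g_{j(x)}(x)\|\le C_2$ for an absolute constant $C_2$.

Let $\gamma=(1+\sigma^2/(4C_2^2\epsilon^2))^{-1}$. The normalized response at $x$ is

$$\nabla g_{j(x)}(x)+\frac\zeta\gamma\big(\nabla g(x)-\nabla g_{j(x)}(x)\big),$$

where $\zeta$ is a fresh Bernoulli$(\gamma)$ variable. This response is unbiased, with variance at most $C_2^2(1/\gamma-1)=\sigma^2/(4\epsilon^2)$.

**Scaling:** Fix $r$ with $\delta\le r\le\sqrt{\Delta/\Lambda}$, and put $\lambda=2\epsilon\ell/\Lambda$. Take the largest $M$ with $3\lambda R_0\le r$. Since $\epsilon\le c\Lambda\delta$, we have $M\ge1$ and

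$$M/\gamma=\Theta(\Lambda r^2U).$$

Let $u$ be $10r$ times a uniformly chosen standard basis vector, independent of the indices. Set

$$f(q)=2\epsilon\lambda\,g\big((q-u)/\lambda\big),$$

and multiply the normalized responses by $2\epsilon$. Then $\nabla f$ is $\Lambda$-Lipschitz, (A2) holds, and

$$f(0)-\inf f\le\frac\Lambda\ell\big(50r^2+15M\lambda^2\big)\le\Lambda r^2\le\Delta .$$

By (9), every $\epsilon$-critical point lies within $r/3$ of $u$. Distinct values of $u$ are more than $14r$ apart. A ball of radius $2\delta$ thus contains an $\epsilon$-critical point with probability at most $1/d$. So the prior is dispersed for large $d$.

**The learner must query near $u$:** Call a point *inner* if its normalized position $x$ has $\|x\|<2R_0$. At any other point, the response does not depend on the indices.

Tell the learner $u$. Each time an inner query has $\zeta=1$, also tell it the next index in the sequence $I_1,\dots,I_M$. Call an inner query or an inner output *lucky* if $x_{I_j}>1/4$ for some undisclosed index $I_j$.

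Until the first lucky point, every response can be computed from the disclosed information and $\zeta$. Consider the auxiliary run in which responses are always computed in this way. It agrees with the true run up to and including the first lucky point.

In the auxiliary run, each undisclosed index is uniform over at least $d-M$ coordinates. An inner point has at most $64R_0^2$ coordinates above $1/4$. So each point is lucky with probability at most $64MR_0^2/(d-M)$.

We may assume $\mathbb EN\le LM/\gamma$, since otherwise both bounds below already hold. Choose $d$ so large that the first $10LM/\gamma+1$ points include a lucky one with probability at most $0.1$.

By Markov's inequality, each of the following events also has probability at most $0.1$.

- The learner makes more than $10\,\mathbb EN$ queries.
- At least $M$ of the first $\lfloor M/(10\gamma)\rfloor$ inner queries have $\zeta=1$.

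By (9), an $\epsilon$-critical output that is not lucky requires all $M$ indices to have been disclosed. Hence, with probability at least $0.6$, the output is $\epsilon$-critical, $N\le10\,\mathbb EN$, and at least $M/(10\gamma)$ queries are inner.

**The two terms:** With $r=\sqrt{\Delta/\Lambda}$, this gives $\mathbb EN\ge0.06\,M/\gamma\ge c\Delta U$.

With $r=\delta$, every inner query lies within $\delta$ of every $\epsilon$-critical point, including every global minimizer. An eavesdropper that returns a uniformly chosen query therefore succeeds with probability at least

$$0.6\cdot\frac{M/(10\gamma)}{10\,\mathbb EN}.$$

Covertness forces $\mathbb EN\ge0.006\,LM/\gamma\ge cL\Lambda\delta^2U$. Choosing the prior that gives the larger of the two bounds proves the theorem. ∎
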